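# Limits of reorganization in a strongly inhibited neural field self-organizing map: an exact law for circular skin patches

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much cortex a circular patch of skin gains or loses in a neural field self-organizing map when its rate of stimulation changes. We consider a large periodic sheet with narrow excitation, strong long-range inhibition, position-coded stimuli and an initially ordered map. We first prove, in every dimension, that on-line learning follows a nonlinear diffusion system on any finite time interval on which that system has a smooth ordered solution. For smooth, positive, radial stimulus densities in dimension at least two, we then prove that this solution exists for all times and converges. In the plane, if the stimulation of a disc is multiplied by $\lambda>0$, its cortical territory is multiplied by $\big((1+5\lambda^{2/3})/6\big)^{6/5}$, in the limit of long learning and of a sharp edge. Reorganization is therefore incomplete: however small $\lambda$ is, the disc keeps at least $6^{-6/5}\approx11.6\%$ of its territory.

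**Keywords** self-organizing maps, neural fields, cortical reorganization, magnification law, nonlinear diffusion.

## 1 Introduction

Topographic maps in the somatosensory cortex change with use. Trained skin gains cortical territory [10]. The territory of amputated digits is invaded by their neighbors, although not always completely [14]. Detorakis and Rougier [7, 8] introduced a neural field self-organizing map (SOM) to model the formation and reorganization of such maps, and studied it by simulation. Detorakis, Chaillet and Rougier [6] gave conditions for its stability while one fixed stimulus is presented. Reorganization is produced by a long random sequence of stimuli, and lies beyond that analysis.

The allocation of neurons has mostly been studied for Kohonen's algorithm [11]. Ritter and Schulten [17] formally derived an equation for its stationary maps. In dimension one they deduced that the *magnification*, the number of neurons per unit of skin, is proportional to the power $2/3$ of the stimulus density. Refinements appear in [16, 5], and related computations for Amari's field model in [1, 15]. In higher dimensions, laws were available for special geometries, such as product or conformal maps, while the general problem requires solving for the whole network [3]. These derivations also assume that an ordered stationary state exists and is reached; see the discussion in [4].

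In this work we start from the neural field equations and follow the learning process. Our results concern stimuli with a smooth positive density, on a large periodic sheet with narrow excitation and strong long-range inhibition.

- Without any symmetry assumption, the random weights follow an evolution version of the Ritter–Schulten equation, as long as its solution is smooth and ordered (Theorem 1).
- For a radial change of stimulation inside a ball, in dimension at least two, radial solutions stay ordered and converge. Starting from the normal map, the territory of the ball never falls below an explicit positive fraction of its normal size (Theorem 2 and Corollary 1).
- When the stimulation rate changes abruptly at the edge of the ball, the final territory has a closed form. It is not a power law, and it shows that the lower bound is optimal (Corollary 2).
- For a planar patch of any shape, and any smooth equilibrium of the limit equation with normal magnification at infinity, the magnification of the surrounding skin is largest at the border of the patch (Theorem 3).

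To our knowledge these results are new. The lower bound contrasts with any law of the form (density)$^\alpha$, $\alpha>0$, under which a sufficiently deprived patch would lose almost all of its territory.

Section 2 describes the model and Section 3 states the results. Section 4 illustrates them in the plane, and Section 5 discusses their scope. The proofs are in Section 6.

## 2 Self-organizing neural fields

### 2.1 Neural population dynamics

As in the numerical part of [6], a stimulus $s$ is identified with its position on the skin. To remove border effects, the skin and the cortical sheet are both taken to be the torus $\Omega=\mathbb R^q/L\mathbb Z^q$. The membrane potential $u$ and the feed-forward weights $w$ obey

$$\tau\partial_tu=-u+(w_e-w_i)*\operatorname{rect}(u)+I,\qquad I(r,t)=1-\tfrac1q\,d_1\big(w(r,t),s\big),\tag{1a}$$

$$\partial_tw=\gamma\,\chi_L(s-w)\;\big(w_e*\operatorname{rect}(u)\big).\tag{1b}$$

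Here $\operatorname{rect}(u)=\max\{u,0\}$, $*$ is spatial convolution, and $d_1$ is the $\ell^1$ distance on $\Omega$. The kernels are periodized Gaussians:

$$w_e=K_e\,g_{\sigma_e},\qquad w_i=K_i\,g_{\sigma_i},\qquad g_\sigma(x)=\sum_{k\in\mathbb Z^q}e^{-|x-Lk|^2/2\sigma^2}.$$

The function $\chi_L$ gives a meaning to differences on the torus. Its components are $L\chi(x_j/L)$, where $\chi$ is a fixed smooth 1-periodic function with $\chi(y)=y$ for $|y|\le1/4$. We regard $w$ as a map of $\mathbb R^q$ such that $w-\mathrm{id}$ is periodic. Apart from the periodization, (1) is the model of [6].

### 2.2 Self-organizing maps

Let $\rho:\mathbb R^q\to(0,\infty)$ be smooth and equal to 1 outside a compact set. It is the rate of stimulation relative to normal skin. Put $C_L=[-L/2,L/2)^q$ and $Z=\int_{C_L}\rho$.

In each epoch, a stimulus is drawn independently from $C_L$ with density $\rho/Z$, the potential is reset to zero, and (1) runs for a time $T$. We write $w_n$ for the weights after $n$ epochs. A map is *ordered* if it is a diffeomorphism. The relative *territory* of the unit ball $B$ of the skin is

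$$A_n=\frac{|\{r\in\Omega:\ w_n(r)\in B\}|}{|B|}.$$

We measure learning time by $\theta=nh$, where

$$h=\frac{\gamma TK_e(2\pi)^{q/2}\sigma_e^{q+2}}{K_i\,g_{\sigma_i}(0)\,Z}.\tag{2}$$

Let $\tau,\gamma,T,K_e,\sigma_i>0$ be fixed. We say that a statement holds *in the competitive regime* if it holds for every sufficiently small $\sigma_e$, every $L\ge L_0(\sigma_e)$ and every $K_i\ge K_0(\sigma_e,L)$. All parameters remain constant during learning. Since $K_i$ is large, this regime is not covered by the small-gain condition of [6].

## 3 Explicit laws for reorganization

### 3.1 Model under study

The limit of the learning process is the following system for $W(\cdot,\theta):\mathbb R^q\to\mathbb R^q$:

$$\partial_\theta W=\tfrac12\,a\,\Delta W+DW\,\nabla a,\qquad a=\rho(W)\det DW.\tag{3}$$

The coefficient $a(r)$ is the relative frequency with which the neuron at $r$ best matches the stimulus. The stationary form of (3) is the equation of [17].

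A solution on $[0,\Theta]$ is *regular* if $\det DW>0$ and $W-\mathrm{id}\in C^\infty([0,\Theta];H^k(\mathbb R^q))$ for all $k$. Each $W(\cdot,\theta)$ is then a proper local diffeomorphism, hence ordered.

To transfer maps to the torus, fix a smooth function $\chi_0$ that is supported in $(-\frac12,\frac12)^q$ and equals 1 on $[-\frac14,\frac14]^q$. Let $W^L-\mathrm{id}$ be the periodic extension of $\chi_0(\cdot/L)(W-\mathrm{id})$. In particular, $\mathrm{id}^L=\mathrm{id}$.

**Theorem 1.** *Let $q\ge1$ and let $W$ be a regular solution of (3) on $[0,\Theta]$. Put*
$$\Lambda=2\sup_{r,\theta}\max\{\|DW\|,\|(DW)^{-1}\|\},$$
*and assume that $\sigma_i\ge q\Lambda$ and $w_0=W^L(\cdot,0)$. Let $\delta>0$. Then, in the competitive regime, with probability at least $1-\delta$, all the maps $w_n$ with $nh\le\Theta$ are ordered and satisfy*
$$\|w_n-W(\cdot,nh)\|_{C^1(C_L)}\le\delta.$$

No winner-take-all rule is assumed. The proof, in Section 6.1, derives it from (1).

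### 3.2 Existence of equilibrium patterns

We now change the stimulation inside the unit ball only.

**Assumption (R).** $q\ge2$, and $\rho$ is smooth, positive, radial, constant near the origin, and equal to 1 for $|s|\ge1$.

Let $\varrho(x)$ be the value of $\rho$ at $|s|=e^x$, and put

$$\beta=\frac{\varrho'}{\varrho},\qquad Q(\omega)=\omega(1-\omega)\big(2q+1+(q-1)\omega\big),\qquad\kappa=\frac{3q}{2q+1}>1.$$

An ordered radial map is described by a function $\zeta$: the sphere of radius $e^x$ on the skin is represented by the cortical sphere of radius $e^{\zeta(x)}$. With $\omega=\zeta_x$, Section 6.2 shows that (3) becomes

$$\zeta_\theta=\mathcal A\,\big(3\omega_x-Q(\omega)-2\beta\omega\big),\qquad\mathcal A=\frac{\varrho\,e^{qx-(q+2)\zeta}}{2\omega^3}.\tag{4}$$

The relative territory of $B$ is $A(\theta)=e^{q\zeta(0,\theta)}$. Define

$$3\omega_*'=Q(\omega_*)+2\beta\omega_*,\quad\omega_*=1\text{ near }-\infty,\qquad\zeta_*(x)=x+\int_x^\infty(1-\omega_*).\tag{5}$$

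The function $\omega_*$ stays positive because $Q(0)=0$, and does not blow up because $Q<0$ on $(1,\infty)$. For $x\ge0$ we have $\beta=0$, so $\omega_*\to1$ exponentially. Thus $\zeta_*$ is well defined and describes an ordered equilibrium $W_*$ of (3).

### 3.3 Convergence to the equilibrium

**Theorem 2.** *Assume (R). Let $W_0$ be a radial map with $\det DW_0>0$ and $W_0-\mathrm{id}\in\bigcap_kH^k$.*

*(i) The solution of (3) starting from $W_0$ is radial and regular on every bounded time interval. Both $DW$ and $(DW)^{-1}$ are bounded on $\mathbb R^q\times[0,\infty)$.*

*(ii) As $\theta\to\infty$, $\zeta(\cdot,\theta)\to\zeta_*$ uniformly on $\mathbb R$, and*
$$A(\theta)\to A_*=\Big(1+\frac{\omega_*(0)^{-1}-1}{\kappa}\Big)^{\kappa}.\tag{6}$$

*(iii) If $W_0=\mathrm{id}$, then for all $\theta\ge0$,*
$$A(\theta)\ge A_{\min}:=\Big(\frac{q-1}{3q}\Big)^{3q/(2q+1)}.\tag{7}$$

The constant $A_{\min}$ does not depend on $\rho$.

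### 3.4 Reorganization of the SOM neural field

Together, the two theorems describe the original stochastic model.

**Corollary 1.** *Assume (R) and $w_0=\mathrm{id}$, and let $\sigma_i$ exceed a constant that depends only on $q$ and $\rho$. For every $\delta>0$ there is $\Theta_0$ such that, for each $\Theta\ge\Theta_0$, the following holds in the competitive regime with probability at least $1-\delta$:*

- *for $nh\le\Theta$, the map $w_n$ is ordered and $A_n\ge A_{\min}-\delta$;*
- *for $\Theta_0\le nh\le\Theta$, we have $|A_n-A_*|\le\delta$.*

The limit $A_*$ is explicit when the patch has a sharp edge.

**Corollary 2.** *Fix $\lambda>0$. Let $\rho$ satisfy (R), be monotone in $|s|$, and equal $\lambda$ for $|s|\le1-\eta$. Then $W_*$ is a homothety on the territory of $\{|s|\le1-\eta\}$, and*
$$\lim_{\eta\to0}A_*=\left(\frac{q-1+(2q+1)\lambda^{2/3}}{3q}\right)^{3q/(2q+1)}.\tag{8}$$
*In particular, letting $\lambda\to0$ shows that the constant in (7) is optimal.*

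Setting $q=1$ in the right-hand side of (8) gives the law $\lambda^{2/3}$ of [17].

### 3.5 Patches of arbitrary shape

In the plane, one property of the equilibria holds without symmetry. Let $M=1/\det DW$ be the magnification, viewed as a function either of $r$ or of $s=W(r)$.

**Theorem 3.** *Let $q=2$, and let $\rho=1$ outside a nonempty compact set $P$. Let $W$ be a smooth diffeomorphism of $\mathbb R^2$ that is an equilibrium of (3), with $M\to1$ at infinity. Then $M^{1/3}$ is a subharmonic function of $r$ outside $W^{-1}(P)$. The supremum of $M$ over the skin outside $P$ equals $\max_{\partial P}M$. This maximum exceeds 1, unless $W$ is affine on the unbounded component of $\mathbb R^2\setminus W^{-1}(P)$.*

Apart from that exceptional case, some skin at the border of the patch is magnified more than normal, whether the patch is trained or deprived.

## 4 Illustration on a two-dimensional map

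For $q=2$, the law (8) and the bound (7) read

$$\left(\frac{1+5\lambda^{2/3}}{6}\right)^{6/5}\qquad\text{and}\qquad A_{\min}=6^{-6/5}.$$

Table 1 compares this law with the one-dimensional one. They agree to first order at $\lambda=1$. Under strong training, the territory of a disc grows like $\lambda^{4/5}$. Under strong deprivation, its radius stops shrinking at $6^{-3/5}\approx0.34$ times its normal value.

| $\lambda$ | $\to0$ | $0.001$ | $1/8$ | $1$ | $8$ | $1000$ |
|---|---|---|---|---|---|---|
| $\lambda^{2/3}$ | 0 | 0.01 | 0.25 | 1 | 4 | 100 |
| disc | 0.116 | 0.123 | 0.308 | 1 | 4.50 | 202 |

*Table 1: Relative territory as a function of the relative stimulation rate. The values come from the formulas, not from simulations.*

Outside the territory of the disc, Eq. (15) below gives $W_*(r)=(1+c|r|^{-2})^{3/5}\,r$ for a constant $c$. Inside it, the deprived skin keeps a reduced but undistorted map. In the sharp-edge limit its neurons win with relative frequency $\lambda/A_*$, which tends to zero with $\lambda$. The remaining territory is thus ordered and almost silent.

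This can be interpreted geometrically. Frequent stimuli outside the patch pull the weights outward. Each neuron is also pulled toward the average weight of its neighbors, and along a circle this average lies on the inner side. The second effect, which is absent in dimension one, stops the invasion. A similar obstruction is known for harmonic maps between annuli [9].

## 5 Conclusion

We have derived a macroscopic equation from the neural field SOM and solved it for circular changes in stimulation. In the competitive regime, the model sets a limit on reorganization even though it has no anatomical restriction on connections and no decline in plasticity.

The results have the following restrictions.

- The map is initially ordered, and stimuli are coded by position rather than by receptors.
- The thresholds that define the competitive regime are not quantified.
- The learning horizon is arbitrary, but it is fixed before $\sigma_e$, $L$ and $K_i$ are chosen. We do not prove that $W_*$ is stable under non-radial perturbations over infinite times.
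- Complete deprivation appears only as the limit $\lambda\to0$.
- Theorem 3 does not assert that equilibria exist for patches of general shape.

## 6 Proof of the theoretical results

We use two standard parts of parabolic theory.

**Energy method.** After the substitution $e=DW\xi$, the linearization of (3) has principal part $\frac a2\Delta\xi+a\nabla\operatorname{div}\xi$, which is strongly elliptic. The usual Sobolev estimates (see [20, Ch. 15]) therefore give two facts. First, the linearized equation about a regular solution is solvable in $\bigcap_kC^\infty([0,\Theta];H^k)$, for zero initial data and forcing in that class. Second, initial maps in $\mathrm{id}+\bigcap_kH^k$ with positive Jacobian have a unique maximal regular solution. It continues as long as $DW$ is bounded in $C^2$ and $\det DW$ is bounded away from zero.

**Interior regularity.** Consider a bounded solution of a scalar uniformly parabolic equation with bounded coefficients and data. It satisfies interior Hölder estimates, both in divergence form (De Giorgi–Nash, see [13]) and in nondivergence form [12]. If the coefficients and data are Hölder continuous, the interior Schauder estimates hold [13].

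### 6.1 Proof of Theorem 1

Write $\sigma=\sigma_e$. Let $G$ be the centered Gaussian probability density of covariance $\sigma^2\mathrm{Id}$ on $\mathbb R^q$, and let $G^L$ be its periodization.

Let $\mathcal W$ be the set of $C^1$ maps $w$ such that $w-\mathrm{id}$ is periodic, $\det Dw>0$, and $\|Dw\|,\|(Dw)^{-1}\|\le\Lambda$. These maps are diffeomorphisms of $\mathbb R^q$ and of $\Omega$, with $\Lambda$-Lipschitz inverses.

**Lemma 1.** *Fix all parameters except $K_i$, with $\sigma_i\ge q\Lambda$. As $K_i\to\infty$, an epoch with stimulus $s$ transforms $w\in\mathcal W$ into*
$$w^+=w+h\,Y(w,s)+o(h),\qquad Y(w,s)(r)=\frac{Z}{\sigma^2}\,G^L\big(r-w^{-1}(s)\big)\,\chi_L\big(s-w(r)\big).$$
*The remainder is $o(h)$ in $C^1$, uniformly in $w$ and $s$. Moreover, for $w\in C^2$,*
$$\|D^2w^+\|_\infty\le(1+Ch)\|D^2w\|_\infty+Ch.$$

*Proof.* Put $z=w^{-1}(s)$, $\Gamma=g_{\sigma_i}/g_{\sigma_i}(0)$ and $\varepsilon=1/(K_ig_{\sigma_i}(0))$. Let $I_0$ be the input at the start of the epoch.

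Pairing the terms $k$ and $-k$ in $g_{\sigma_i}$ gives $\Gamma(x)\ge e^{-|x|^2/2\sigma_i^2}\ge1-|x|/\sigma_i$. Also $d_1(w(r),s)\ge\operatorname{dist}(r,z)/\Lambda$. Hence

$$I_0\le\Gamma(\cdot-z),\qquad\text{with equality at }z.\tag{9}$$

Set $\nu=\operatorname{rect}(u)/\varepsilon$. Let $\mu$ and $\tilde I$ solve $\tau\mu_t=-\mu+\nu$ and $\tau\tilde I_t=-\tilde I+I$, with zero initial values. Then $\mu\ge0$, $\tilde I\le1$, and

$$u=\tilde I-(\Gamma-\varepsilon w_e)*\mu.$$

For small $\varepsilon$ we have $\Gamma-\varepsilon w_e\ge c>0$ on $\Omega$. Thus $\nu=0$ whenever $\|\mu\|_{L^1}\ge1/c$, and so $\|\mu\|_{L^1}\le1/c$ at all times. It follows that

$$\int_0^T\nu\,dt=\tau\mu(T)+\int_0^T\mu\,dt\tag{10}$$

has bounded mass. The weights therefore move by $O(\varepsilon)$ during the epoch, and $\tilde I=bI_0+O(\varepsilon)$ with $b(t)=1-e^{-t/\tau}$.

Let $\phi$ be the uniform probability density on the ball of radius $\eta=\varepsilon^{1/(q+1)}$ about $z$, and put $d=\mu-b\phi$. Then $\tau d_t=-d+\nu-\phi$ and, in the supremum norm,

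$$\Gamma*d=-u+b\big(I_0-\Gamma(\cdot-z)\big)+O(\eta).$$

All Fourier coefficients of $\Gamma$ are positive, so $E=\langle d,\Gamma*d\rangle\ge0$. Since $u\nu=\varepsilon\nu^2$ and $u\le\varepsilon\nu$,

$$-\langle u,\nu-\phi\rangle\le-\varepsilon\|\nu\|_2^2+\varepsilon\langle\nu,\phi\rangle\le\tfrac\varepsilon4\|\phi\|_2^2=O(\eta).$$

By (9) and Lipschitz continuity, $\langle I_0-\Gamma(\cdot-z),\nu-\phi\rangle\le C\eta$. Consequently

$$\tfrac\tau2E'=-E+\langle\Gamma*d,\nu-\phi\rangle\le C\eta\,(1+\|\nu\|_{L^1}),$$

and $\sup_{[0,T]}E=O(\eta)$.

Each Fourier coefficient of $d$ therefore tends to zero, uniformly in $t$, $w$ and $s$. These coefficients are bounded and those of $w_e$ decay rapidly, so $w_e*d\to0$ in $C^2$. Using (10) and $\tau b(T)+\int_0^Tb=T$, we obtain

$$H:=\gamma\int_0^Tw_e*\operatorname{rect}(u)\,dt=\gamma\varepsilon T\big(w_e(\cdot-z)+o(1)\big)\quad\text{in }C^2.$$

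By (2), $\gamma\varepsilon Tw_e=hZ\sigma^{-2}G^L$. Finally, $w^+(r)$ is the image of $w(r)$ under the time-$H(r)$ flow of the smooth vector field $y\mapsto\chi_L(s-y)$. Expanding and differentiating this flow gives both claims. ∎

For maps of $\mathbb R^q$, define the mean learning operator

$$F_\sigma(w)(r)=\frac1{\sigma^2}\int_{\mathbb R^q}G(r-z)\big(w(z)-w(r)\big)\,a(z)\,dz,\qquad a=\rho(w)\det Dw.\tag{11}$$

Let $X$ be the Banach space of vector fields $e\in H^1\cap C^1$ such that $e$ and $De$ vanish at infinity, with norm $\|e\|_{H^1}+\|e\|_{C^1}$.

**Lemma 2.** *For small $\sigma$, the problem $\partial_\theta V=F_\sigma(V)$, $V(\cdot,0)=W(\cdot,0)$, has a solution with $V-\mathrm{id}\in C^1([0,\Theta];X)$ and $\sup_\theta\|V-W\|_X\le C\sigma^2$.*

*Proof.* We follow Strang's method [19], which combines an accurate approximate solution with a linear estimate. Constants are independent of $\sigma\le1$.

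*Approximate solution.* For $w=\mathrm{id}+e$,

$$F_\sigma(w)=\nabla G*(a-1)+\sigma^{-2}\big(G*(ea)-e\,(G*a)\big).$$

The map $e\mapsto a-1$ is smooth from $X$ to $L^2\cap C_0$. Hence $F_\sigma:\mathrm{id}+X\to X$ is smooth, and its second derivative is $O(\sigma^{-3})$ on bounded sets.

Convolution with $G$ is the operator $e^{\sigma^2\Delta/2}$. On smooth maps, $F_\sigma$ therefore has an expansion $\sum_j\sigma^{2j}F^{(j)}$ to every order, with remainders controlled in Sobolev norms. The $F^{(j)}$ are differential operators, and $F^{(0)}$ is the right-hand side of (3).

Put $U=W+\sum_{j=1}^{q+7}\sigma^{2j}W_j$. Matching powers of $\sigma^2$ gives equations

$$\partial_\theta W_j=DF^{(0)}(W)W_j+R_j,\qquad W_j(\cdot,0)=0,$$

where $R_j$ depends only on $W,W_1,\dots,W_{j-1}$. We solve them successively by the energy method. Then

$$\|\partial_\theta U-F_\sigma(U)\|_X\le C\sigma^{2q+16}.$$

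For small $\sigma$, the matrices $DU$ and $(DU)^{-1}$ and all their derivatives are uniformly bounded.

*Linear estimate in $L^2$.* Let $\mathcal L=DF_\sigma(U)$. From now on $a=\rho(U)\det DU$. Write $e=DU\xi$ and $v=a\xi$. By Piola's identity, the variation of $a$ in the direction $e$ is $\operatorname{div}v$. Differentiating (11) and integrating by parts gives

$$\mathcal Le=-\frac{G*a}{\sigma^2}\,e+\mathcal Ke,\qquad\mathcal Ke(r)=\frac1{\sigma^4}\int G(x)\big(U(r+x)-U(r)\big)\,\big(x\cdot v(r+x)\big)\,dx.\tag{12}$$

We have $G*a=a+O(\sigma^2)$ and

$$DU(r)^{-1}\big(U(r+x)-U(r)\big)=x+S_r(x)+O(|x|^3),$$

where $S_r$ is a quadratic map with bounded coefficients. Hence $(DU)^{-1}\mathcal Le=T_1+T_2+T_3$, with $\|T_3\|_2\le C\|v\|_2$ and

$$T_1=-\frac v{\sigma^2}+\frac1{\sigma^4}\int G(x)\,x\,\big(x\cdot v(\cdot+x)\big)dx,\qquad T_2=\frac1{\sigma^4}\int G(x)\,S_r(x)\,\big(x\cdot v(\cdot+x)\big)dx.$$

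The operator $v\mapsto T_1$ has Fourier symbol

$$\sigma^{-2}\big(-\mathrm{Id}+e^{-\sigma^2|k|^2/2}(\mathrm{Id}-\sigma^2kk^{\mathsf T})\big),$$

as in the analysis of the uniform map in [18]. Therefore $\langle v,T_1\rangle\le-\mathcal D$, where

$$\mathcal D=\frac{\langle v,v-G*v\rangle}{\sigma^2}=\frac1{2\sigma^2}\int G(x)\,\|v(\cdot+x)-v\|_2^2\,dx.$$

The kernel of $T_2$ is odd in $x$, so $v(\cdot+x)$ may be replaced there by $v(\cdot+x)-v$. The Cauchy–Schwarz inequality gives $\|T_2\|_2\le C\mathcal D^{1/2}$. Thus

$$\langle v,(DU)^{-1}\mathcal Le\rangle\le-\mathcal D+C\|v\|_2\mathcal D^{1/2}+C\|v\|_2^2\le C\|v\|_2^2.$$

Suppose now that $\partial_\theta e=\mathcal Le+g$ and $e(0)=0$. Gronwall's inequality, applied to $\int a|\xi|^2$, gives $\sup\|e\|_2\le C\sup\|g\|_2$. Here and below, suprema are taken over any interval $[0,\theta]\subset[0,\Theta]$.

*Linear estimate in $X$.* Differentiating the kernel in (12) gives $\|\mathcal Ke\|_X\le C\sigma^{-3-q/2}\|e\|_2$. The integrating factor $\exp\big(-\sigma^{-2}\int_{\theta'}^\theta G*a\big)$ is at most 1, and its gradient is $O(\sigma^{-2})$. Duhamel's formula therefore yields

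$$\sup\|e\|_X\le C\sigma^{-m}\sup\|g\|_X,\qquad m=5+q/2.$$

*Nonlinear estimate.* The solution $V$ exists locally by the Cauchy–Lipschitz theorem. As long as $e=V-U$ satisfies $\|e\|_X\le\sigma^{m+4}$, we get

$$\sup\|e\|_X\le C\sigma^{-m}\big(\sigma^{2q+16}+\sigma^{-3}\sup\|e\|_X^2\big)\le C\sigma^{m+5}.$$

For small $\sigma$ the bound $\sigma^{m+4}$ is thus never reached, and $V$ exists on $[0,\Theta]$. Since $U-W=O(\sigma^2)$, the lemma follows. ∎

We complete the proof by the ODE method of stochastic approximation [2]. We may take $\delta$ so small that any periodic perturbation of the identity within $\delta$ of some $W(\cdot,\theta)$ in $C^1(C_L)$ belongs to $\mathcal W$. Fix $\sigma$ so small that $\sup_\theta\|V-W\|_{C^1}\le\delta/3$.

For $w\in\mathcal W$, the substitution $s=w(z)$ gives

$$\mathbb E\,Y(w,s)(r)=F_{\sigma,L}(w)(r):=\frac1{\sigma^2}\int_{\mathbb R^q}G(r-z)\,\chi_L\big(w(z)-w(r)\big)\,\rho_L(w(z))\det Dw(z)\,dz,$$

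where $\rho_L$ is the periodic extension of $\rho$ from $C_L$. This operator is Lipschitz on $\mathcal W$ for the $C^1$ norm, with a constant $\ell$ that is independent of large $L$.

As $L\to\infty$, uniformly in $\theta$,

$$\|V^L-V\|_{C^1(C_L)}\to0,\qquad\|\partial_\theta V^L-F_{\sigma,L}(V^L)\|_{C^1}\to0.\tag{13}$$

Indeed, $V-\mathrm{id}$ and $\partial_\theta V$ range over compact subsets of $X$, so they vanish uniformly at infinity with their gradients. This gives the first limit. On $[-L/8,L/8]^q$, the second expression reduces to Gaussian tails. Near any other point of $C_L$, we have $\rho_L(V^L)=1$ and $V^L-\mathrm{id}=o(1)$ in $C^1$ on a ball of radius $L/16$, so both of its terms are $o(1)$.

Fix a large $L$, and stop the process at the first $n$ for which $\|w_n-V^L(nh)\|_{C^1}>\delta/3$. Before that time $w_n\in\mathcal W$, and Lemma 1 gives

$$w_{n+1}=w_n+hF_{\sigma,L}(w_n)+h\mathcal M_{n+1}+o(h),$$

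where the $\mathcal M_n$ are martingale differences.

The last bound of Lemma 1 shows that the $\mathcal M_n$, and the stopped sums $h\sum_{j\le n}\mathcal M_j$, are bounded in $C^2$ for $nh\le\Theta$. At each point of $\Omega$, these sums and their gradients have variance $O(h)$. Doob's inequality on a finite net of $\Omega$ then shows that their maximal $C^1$ norm tends to zero in probability as $K_i\to\infty$.

By the discrete Gronwall inequality, up to and including the stopping time,

$$\max_{nh\le\Theta}\|w_n-V^L(nh)\|_{C^1}\le e^{\ell\Theta}(\epsilon_L+\epsilon').$$

Here $\epsilon_L\to0$ as $L\to\infty$ by (13), and $\epsilon'\to0$ in probability as $K_i\to\infty$. For large $L$ and then large $K_i$, the right-hand side is less than $\delta/3$ with probability at least $1-\delta$. On this event the process is not stopped, and the theorem follows. ∎

### 6.2 Proof of Theorem 2

**Step 1: the radial equation.** Let $[0,\Theta_{\max})$ be the maximal interval of regularity. By uniqueness and orthogonal invariance, $W(r,\theta)=\varphi(R,\theta)\,r$ with $R=|r|$, where $\varphi$ is smooth, even and positive. Put $f=R\varphi$, so that $a=\rho(f)f_R\varphi^{q-1}$. Then (3) reads

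$$f_\theta=\frac a2\Big[3f_{RR}+(q-1)\Big(\frac{2f_R^2}f-\frac{f_R}R-\frac f{R^2}\Big)+2\frac{\rho'(f)}{\rho(f)}f_R^2\Big].\tag{14}$$

The substitutions $x=\log f$ and $\zeta=\log R$ give

$$\frac{Rf_R}f=\frac1\omega,\qquad\frac{R^2f_{RR}}f=-\frac{\omega_x}{\omega^3}+\frac1{\omega^2}-\frac1\omega,\qquad a=\frac{\varrho\,e^{q(x-\zeta)}}\omega,\qquad\zeta_\theta=-\omega\frac{f_\theta}f.$$

They turn (14) into (4).

Put $p=(2q+1)/3$. Wherever $\rho$ is locally constant, (14) says that $\Phi=\varphi^p$ satisfies

$$\Phi_\theta=\frac{3a}2\Big(\Phi_{RR}+\frac{q+1}R\Phi_R\Big).\tag{15}$$

The expression in parentheses is the radial Laplacian of $\mathbb R^{q+2}$.

Uniformly on compact time intervals, $\omega-1=O(e^{2x})$ as $x\to-\infty$, while $\omega\to1$ and $\zeta-x\to0$ as $x\to+\infty$.

**Step 2: a bound on $\zeta-x$.** The difference $E=\zeta-\zeta_*$ solves

$$E_\theta=\mathcal A\,(3E_{xx}+bE_x),\qquad b=-\frac{Q(\omega)-Q(\omega_*)}{\omega-\omega_*}-2\beta,$$

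where the quotient is understood as a polynomial.

Consider a time interval starting at 0 on which $\omega$ stays in a compact subset of $(0,\infty)$. Then $b$ is bounded. Moreover,

$$b-\omega\big(2q+1+(q-1)\omega\big)\to0\quad\text{uniformly as }|x|\to\infty.$$

Hence $b\ge b_0>0$ outside some interval $[-x_0,x_0]$.

Choose a smooth function $\Xi$ such that $\Xi'\ge-b_0/6$ everywhere, $3\Xi'\ge\sup|b|+b_0$ on $[-x_0,x_0]$, $\Xi'=1$ near $-\infty$, and $\Xi'=-b_0/6$ near $+\infty$. The function $\psi(x)=\int_x^\infty e^{\Xi}$ is positive and bounded, tends to zero at $+\infty$, and satisfies

$$3\psi''+b\psi'\le-\tfrac12b_0e^{\Xi}.\tag{16}$$

Near $-\infty$ we have $E_x=O(e^{2x})$, whereas $\psi'$ is a negative multiple of $e^x$. So, for every $k>0$, the functions $\pm E-k\psi$ increase near $-\infty$, and their suprema are not approached there. The maximum principle now gives, for all $c,k>0$,

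$$|E(\cdot,0)|\le c+k\psi\quad\Longrightarrow\quad|E(\cdot,\theta)|\le c+k\psi.\tag{17}$$

Apply this on each compact interval $[0,\Theta]\subset[0,\Theta_{\max})$ and let $k\to0$. We obtain $|E|\le\sup|E(\cdot,0)|$. Hence $\zeta-x$ is bounded independently of time.

**Step 3: bounds on $\omega$.** Differentiate (4) in $x$. At a spatial maximum of $\omega$,

$$\frac{\omega_\theta}{\mathcal A}\le\big((q+2)\omega-q-\beta\big)\big(Q(\omega)+2\beta\omega\big)-2\beta'\omega.$$

For large $\omega$ the right-hand side is $-(q+2)(q-1)\omega^4+O(\omega^3)<0$. Since $\omega\to1$ at both ends, $\omega$ is bounded above independently of time.

For the lower bound we use an auxiliary function of Bernstein type. Put

$$N(x)=\int_{-\infty}^x\varrho(y)^{1/3}e^y\,dy,\qquad n=\frac{N'}N.$$

Then $Ne^{-x}$ and $n$ lie between positive constants, and $n'/n=\beta/3+1-n$. Define

$$\Psi=\log\omega-\tfrac23\log\varrho+\tfrac12\log N-px+\big(p-\tfrac12\big)\zeta.$$

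By Step 2, $\Psi-\log\omega$ is bounded independently of time. Differentiation gives

$$\frac{\omega_x}\omega=\Psi_x+\tfrac23\beta-\tfrac12n+p-\big(p-\tfrac12\big)\omega.$$

Since $Q'(0)=3p$, Eq. (4) becomes

$$\zeta_\theta=\mathcal A\omega\big(3\Psi_x-\tfrac32n+\Pi(\omega)\big),\tag{18}$$

where $\Pi$ is a polynomial with $\Pi(0)=0$.

Consider a spatial minimum of $\Psi$ at which $\omega\le1$. There $\Psi_x=0$, $\Psi_{xx}\ge0$ and $\omega_x=O(\omega)$. Furthermore,

$$\big(\log(\mathcal A\omega n)\big)_x=\beta+q-(q+2)\omega-\frac{2\omega_x}\omega+\frac{n'}n=-\frac{q-1}3+O(\omega).$$

Differentiating (18) in $x$, we find at this point

$$\Psi_\theta=\frac{\omega_\theta}\omega+\big(p-\tfrac12\big)\zeta_\theta\ge\mathcal A\Big(\frac{q-1}2\,n-C\omega\Big),$$

where $C$ depends only on $q$ and $\rho$. The right-hand side is positive when $\omega$ is small. Since $\omega\to1$ at both ends, $\Psi$ cannot reach a sufficiently negative level. Thus $\omega$ is bounded away from zero independently of time.

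The singular values of $DW$ are $\varphi=e^{x-\zeta}$ and $f_R=\varphi/\omega$. They therefore lie between positive constants.

**Step 4: global existence.** Suppose that $\Theta_{\max}<\infty$, and consider times $\theta\ge\Theta_{\max}/2$. By Step 3, Eq. (14) has the form $f_\theta=\frac32af_{RR}+g$, with $a$ between positive constants and $|g|\le C/R$. Its derivative in $R$ is a divergence-form equation for $f_R$. By the De Giorgi–Nash estimate and scaling, there is $\alpha\in(0,1)$ such that

$$|f_R(R,\theta)-f_R(R',\theta')|\le C\Big(\frac d{\min\{R,1\}}\Big)^\alpha,\qquad d=|R-R'|+|\theta-\theta'|^{1/2}.\tag{19}$$

Near $R=0$, Eq. (15) is a uniformly parabolic equation in $\mathbb R^{q+2}$. The Krylov–Safonov estimate shows that $\varphi$ is uniformly Hölder continuous there. Decreasing $\alpha$, we may use the same exponent.

For small $R$, let $\epsilon=R^\alpha$. By the mean value theorem, $|f_R-\varphi|=|R\varphi_R|$ is at most $CR^\alpha\epsilon^{\alpha-1}$ at some point of $[R,(1+\epsilon)R]$. By (19), the oscillation of $f_R-\varphi$ on this interval is at most $C\epsilon^\alpha$. Hence

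$$|f_R-\varphi|\le CR^{\alpha^2}.$$

Use this bound when $d\ge R^2$, and (19) when $d\le R^2$. It follows that $f_R$, and therefore $a$, is uniformly Hölder continuous up to $R=0$.

Near the origin, $a$ is a smooth function of $\Phi$ and $R\Phi_R$. Repeated Schauder estimates, applied to (15) near the origin and to (14) elsewhere, bound all derivatives of $DW$ as $\theta\uparrow\Theta_{\max}$. This contradicts maximality, and proves (i).

**Step 5: convergence.** By Step 3, a single function $\psi$ in Step 2 now serves for all $\theta\ge0$.

Let $\epsilon>0$. Since $E(\cdot,0)$ is bounded and vanishes at $+\infty$, there is $k$ such that $|E(\cdot,0)|\le\epsilon+k\psi$. Choose $x_1$ with $k\psi(x_1)\le\epsilon$. By (17), $|E|\le2\epsilon$ for $x\ge x_1$ at all times.

We have $\mathcal A\ge ce^{-2x}$, so $\mathcal Ae^\Xi$ is bounded below by a positive constant on $x\le x_1$. By (16), the function $2\epsilon+k\psi e^{-\mu\theta}$ is a strict supersolution there when $\mu>0$ is small. It dominates $|E|$ at $\theta=0$ and at $x=x_1$, and the end $x=-\infty$ is handled as in Step 2. Therefore

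$$\limsup_{\theta\to\infty}\ \sup_x|E|\le2\epsilon.$$

This proves that $\zeta\to\zeta_*$ uniformly.

For $x\ge0$ we have $3\omega_*'=Q(\omega_*)$. With $\omega_0=\omega_*(0)$, it follows that

$$\zeta_*(0)=\int_{\omega_0}^1\frac{3\,d\omega}{\omega\,(2q+1+(q-1)\omega)}=\frac3{2q+1}\log\frac{q-1+(2q+1)/\omega_0}{3q}.\tag{20}$$

Since $A_*=e^{q\zeta_*(0)}$, this is (6).

**Step 6: the lower bound.** For $x>0$, define $\omega_\flat(x)>1$ by

$$\int_{\omega_\flat(x)}^\infty\frac{3\,d\omega}{|Q(\omega)|}=x.$$

Then $3\omega_\flat'=Q(\omega_\flat)$, and $\omega_\flat\to\infty$ as $x\downarrow0$. Put $\zeta_\flat(x)=x+\int_x^\infty(1-\omega_\flat)$, so that $\zeta_\flat(x)<x$. Because $q\ge2$, the computation (20) with $\omega_0=\infty$ shows that $\zeta_\flat(0)$ is finite and that $e^{q\zeta_\flat(0)}=A_{\min}$.

Let $W_0=\mathrm{id}$ and $\epsilon>0$. Suppose that $\zeta-\zeta_\flat+\epsilon\theta$ takes a negative value on $[0,\infty)\times[0,\Theta]$. Since $\zeta-\zeta_\flat\to0$ at $+\infty$, it attains a negative minimum.

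This minimum is not at $\theta=0$, where $\zeta=x>\zeta_\flat$. It is not at $x=0$ either, because $\omega-\omega_\flat\to-\infty$ as $x\downarrow0$. At the minimum we therefore have

$$\omega=\omega_\flat,\qquad\omega_x\ge\omega_\flat',\qquad\beta=0,\qquad\zeta_\theta\le-\epsilon.$$

But (4) then gives $\zeta_\theta\ge0$, a contradiction. Hence $\zeta(0,\theta)\ge\zeta_\flat(0)$ for all $\theta$, which is (7). ∎

### 6.3 Proof of Corollary 1

Let $W$ be the solution of Theorem 2 with $W_0=\mathrm{id}$. By (i), the constant $\Lambda$ of Theorem 1 is bounded independently of $\Theta$. By (ii), there is $\Theta_0$ such that $|A(\theta)-A_*|\le\delta/2$ for $\theta\ge\Theta_0$.

Apply Theorem 1 with an accuracy $\delta'\le\delta$. For large $L$, the territory of $B$ under $w_n$ lies between the preimages under $W(\cdot,nh)$ of the balls of radii $1-\delta'$ and $1+\delta'$. Since $(DW)^{-1}$ is bounded, $|A_n-A(nh)|\le C\delta'$. It remains to choose $C\delta'\le\delta/2$ and to use (iii). ∎

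### 6.4 Proof of Corollary 2

For $x\le\log(1-\eta)$ we have $\omega_*=1$, so $W_*$ is a homothety on the corresponding territory. By (5), the function $y=\omega_*\varrho^{-2/3}$ satisfies

$$3\,(\log y)'=(1-\omega_*)\big(2q+1+(q-1)\omega_*\big),\qquad y\big(\log(1-\eta)\big)=\lambda^{-2/3}.$$

Since $\varrho$ lies between $\lambda$ and 1, the right-hand side is bounded independently of $\eta$ as long as $y\le2\lambda^{-2/3}$. Hence $\omega_*(0)=y(0)=\lambda^{-2/3}(1+O(\eta))$. Substitution in (6) gives (8). ∎

### 6.5 Proof of Theorem 3

We work outside $W^{-1}(P)$, where $a=\det DW=1/M$. Put $l=\log a$ and $z=r_1+ir_2$. The vectors $W_z$ and $W_{\bar z}=\overline{W_z}$ form a basis of $\mathbb C^2$, and their determinant is a constant multiple of $a$. The equilibrium equation is

$$W_{z\bar z}=-l_{\bar z}W_z-l_zW_{\bar z}.$$

Write $W_{zz}=c_1W_z+c_2W_{\bar z}$. Differentiating $\log\det(W_z,W_{\bar z})$ in $z$ gives $l_z=c_1-l_z$, so $c_1=2l_z$.

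Comparing the coefficients of $W_z$ in the identity $(W_{zz})_{\bar z}=(W_{z\bar z})_z$ gives

$$(c_1)_{\bar z}-c_1l_{\bar z}+|c_2|^2=|l_z|^2-l_{z\bar z}-c_1l_{\bar z}.$$

Thus $3l_{z\bar z}=|l_z|^2-|c_2|^2$. Since $M^{1/3}=e^{-l/3}$, this is

$$\Delta M^{1/3}=\tfrac49\,|c_2|^2M^{1/3}\ge0.$$

As $M\to1$ at infinity, that point is a removable singularity for the subharmonic function $M^{1/3}$ on the Riemann sphere. The maximum principle gives $M\le\max_{\partial P}M$ outside $P$. By continuity the supremum equals this maximum, which is therefore at least 1.

If it equals 1, the strong maximum principle gives $M\equiv1$ on the unbounded component. There $l$, $c_1$ and $c_2$ vanish, so all second derivatives of $W$ vanish. ∎
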